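# ON THE OPTIMALITY OF THE ACCELERATED GREEDY ALGORITHM BEYOND LOCAL ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract :**

Minoux proved that his accelerated (or lazy) greedy algorithm (AG) uses the fewest evaluations of a submodular function among local algorithms, which only examine the current solution plus one element. We compare (AG), instance by instance, with algorithms that may evaluate arbitrary sets.

Suppose that f is a sum of submodular terms, each of which changes at most r marginal values during the greedy run. Suppose also that the largest greedy gain is at most W times the smallest nonzero difference of gains. Then (AG) is within a factor O(r log W / log log W) of every always-correct algorithm that returns the same greedy sequence and gains. For W ≥ 10r², no algorithm has a ratio of smaller order, even with randomization and bounded error.

For an arbitrary submodular function, we construct a quadratic one on which (AG) runs identically and no always-correct algorithm saves even one evaluation. A companion bound, for functions with a unique greedy sequence, keeps the numerical marginal values and allows errors.

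## I - INTRODUCTION

The greedy algorithm is the standard heuristic for maximizing a submodular set function [2]. It is usually run in the accelerated form (AG) due to MINOUX [1] (see also [3]), which keeps old marginal values as upper bounds and recomputes them only when needed. Theorem 3 of [1] states that no *local* algorithm obtains a greedy solution with fewer evaluations. A local algorithm evaluates only sets formed by adding one element to its current solution.

Later work has mostly traded the greedy solution for an approximation guarantee. For monotone functions under a cardinality bound, this led to algorithms with a nearly linear or linear number of evaluations [4] [5] [6] [7], and to nearly linear worst-case lower bounds [6] [8]. The instance-specific bounds of [9] concern the quality of a solution rather than its cost. We know of no extension of Minoux's theorem beyond local algorithms. Locality is a serious restriction, since one evaluation of a large set can bound many marginal values at once.

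Our aim is to remove this restriction. We use two parameters, the *order* r and the *spread* W, defined in section II.

- In section IV we show that (AG) is within a factor O(r log W / log log W) of every always-correct algorithm returning the same greedy sequence and gains, on the same function (Theorem 1). For cut functions on n elements with polynomially bounded integer weights, the factor is O(log n / log log n).
- In section V we obtain the factor one for every submodular function, by passing to a function on which (AG) runs identically (Theorem 2). In the absence of ties, the proof also gives Minoux's theorem. Theorem 3 is a version for algorithms that may err.
- In section VI we show that, for W ≥ 10r², no algorithm improves on the ratio of Theorem 1 by more than a constant factor (Theorem 4). In particular, Minoux's statement cannot be extended unchanged to all algorithms.

Comparison with the best algorithm for each input is the instance optimality of FAGIN, LOTEM and NAOR [10]. Theorems 2 and 3 are closer in spirit to universal optimality [11]. Perturbing the weights of a function inside the kernel of the queries is the idea behind the cut dimension [12] and its refinements [13] [14]. We combine this idea with a count of the distinct marginal values at a vertex of the resulting polyhedron. The randomized bounds use the block sensitivity argument of NISAN [15].

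## II - THE GREEDY SEQUENCE PROBLEM : FORMULATION AND EXAMPLES

Let E be a set of n elements. All set functions vanish on ∅, and they need not be monotone. A function f is submodular when

$$f(T)+f(T')\ \ge\ f(T\cup T')+f(T\cap T')\qquad (T,T'\subseteq E).$$

Equivalently, all second differences $f(T+e+e')-f(T+e)-f(T+e')+f(T)$, for distinct $e,e'\notin T$, are nonpositive. We write $[\,\cdot\,]$ for the indicator of a condition.

A family of feasible sets is given, which contains the singletons and is closed under taking subsets. In [1] all sets are feasible; cardinality and matroid constraints are also covered. An element e is *admissible* for S if $e\notin S$ and $S+e$ is feasible. The function may be evaluated on any set, feasible or not.

For a sequence $\sigma=(e_1,\dots,e_k)$ of distinct elements, put $S_t=\{e_1,\dots,e_t\}$. The *table* of a function g along σ consists of the numbers

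$$\Delta^g_t(e)=g(S_t+e)-g(S_t)\qquad(0\le t\le k,\ e\notin S_t).$$

We omit the superscript when g = f. The *gains* are $\gamma_t=\Delta_t(e_{t+1})$ for $t<k$, and we set $\gamma_k=0$.

The sequence σ is *greedy* for f if $S_k$ is feasible, $\gamma_0,\dots,\gamma_{k-1}$ are positive, and

$$\Delta_t(e)\le\gamma_t\qquad\text{for } 0\le t\le k \text{ and every } e \text{ admissible for } S_t. \tag{1}$$

The set $S_k$ is then a *greedy solution*. If f is submodular, the gains are nonincreasing.

An algorithm is *exact* if, for every submodular function and whatever its random choices, it returns a greedy sequence together with its gains. When there are several greedy sequences, we compare algorithms that return the same one.

A *certificate* for (f, σ) is a family Q of sets such that every submodular function agreeing with f on Q has σ as a greedy sequence, with the same gains. Let C(f) be the least size of a certificate.

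The sets evaluated by an exact algorithm that returns σ form a certificate. Conversely, an algorithm can evaluate a smallest certificate, return σ if the values match, and run the greedy algorithm otherwise. Hence **C(f) is the least number of evaluations made on f by any exact algorithm returning σ**, even one designed for this particular f.

We now define the two parameters, both relative to σ.

- A *drop* of a submodular function h is a pair (t, e) with $1\le t\le k$, $e\notin S_t$ and $\Delta^h_t(e)<\Delta^h_{t-1}(e)$. The function f has *order* at most r, where $r\ge1$, if it is a finite sum of submodular functions with at most r drops each. The algorithms need not know this decomposition.
- The *spread* of f is $\gamma_0$ divided by the smallest nonzero difference between two of $\gamma_0,\dots,\gamma_k$. It is 1 if k = 0. For integer-valued f with $k\ge1$, it is at most $\max_e f(\{e\})$.

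Let L(W) be the least positive integer p with $p^p\ge W$. Then $L(W)\sim\log W/\log\log W$ as $W\to\infty$.

**Example 1 : quadratic functions.** These have the form

$$f(T)=\sum_{e\in T}w_e-\sum_{\{e,e'\}\subseteq T}c_{ee'},\qquad c_{ee'}\ge0 .$$

They include the weighted cut functions of directed and undirected graphs. A linear term has no drop and a pair term has at most one, so the order is 1.

**Example 2 : center location.** Let $v_{ie}\ge0$ be the saving offered to customer i by a center at e, and let

$$f(T)=\sum_i\max_{e\in T}v_{ie}-\sum_{e\in T}\alpha_e ,$$

with $\max\emptyset=0$. Suppose that each customer has a positive saving at no more than d locations. Each maximum is then a positive combination of functions $[T\cap B\ne\emptyset]$ with $|B|\le d$. Such a function has drops only at the step where the first element of B is selected, so the order is at most d. Weighted coverage functions in which each point is covered at most d times are a special case.

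**Example 3 : sums of small terms.** Suppose that f is a sum of submodular terms, each depending on at most $d\ge2$ elements. A drop (t, e) of a term requires both $e_t$ and e to be among its elements. Hence the order is at most $d(d-1)/2$.

Quadratic functions already produce all possible tables.

**Lemma 1 :** *Every array $\Delta_t(e)$, $0\le t\le k$, $e\notin S_t$, which is nonincreasing in t is the table along σ of a quadratic submodular function.*

**Proof :** Take $w_e=\Delta_0(e)$. For $e\notin S_s$, give the pair $\{e_s,e\}$ the coefficient $\Delta_{s-1}(e)-\Delta_s(e)$, and give all other pairs the coefficient 0. The marginal value of e at $S_t$ telescopes to $\Delta_t(e)$. □

## III - THE ACCELERATED GREEDY ALGORITHM

We use the following form of the algorithm of [1].

**Algorithm (AG)**

(a) Set t = 0 and $S_0=\emptyset$. Evaluate each element e, giving it the label $f(\{e\})$.

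(b) If no admissible element has a positive label, STOP. Otherwise pick an admissible element e of largest label. Among equal labels, prefer an element already evaluated at step t, and then follow a fixed order.

(c) If e has been evaluated at step t, set $S_{t+1}=S_t+e$ and increase t. Otherwise *re-evaluate* e, that is, compute $f(S_t+e)$ and replace the label of e by $\Delta_t(e)$. In both cases return to (b).

The version printed in [1] also re-evaluates the first selected element, and updates nonpositive labels at the last step. We omit these evaluations, of which there are at most n + 1.

By submodularity, labels are upper bounds on the current marginal values, so (AG) is exact. From now on σ is the sequence it returns, and AG(f) is its number of evaluations. The run depends only on the signs and the relative order of the entries of the table.

Suppose that e is re-evaluated at step t, and that its previous evaluation was at step t′. Its label is then the largest one and is positive, so

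$$\gamma_t\ \le\ \Delta_{t'}(e)\ \le\ \gamma_{t'} . \tag{2}$$

We call the re-evaluation *tied* if $\Delta_{t'}(e)=\gamma_t$. Let τ(f) be the number of tied re-evaluations.

**Lemma 2 :** *For any number γ, each element is evaluated at most twice during the steps t with $\gamma_t=\gamma$.*

**Proof :** After the first such evaluation, the label is at most γ. By (2), a second one can occur only when this label equals γ and is the largest label. If the new label is again γ, the element is selected at once. If it is smaller, (2) excludes any further evaluation while the gain is γ. □

## IV - COMPARISON WITH ALL EXACT ALGORITHMS ON THE SAME FUNCTION

The following inequality is our main tool. It puts no restriction on the sets in the certificate.

**Lemma 3 :** *Let f have order at most r, and let Q be a certificate with q sets. Then $q\ge n$.*

*Moreover, let $\mathcal T$ be a finite family of triples $(e,t,\lambda)$, with e admissible for $S_t$ and $\lambda<\gamma_t$. Suppose that the intervals $(\lambda,\gamma_t]$ belonging to the same element e are pairwise disjoint. Then*

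$$\sum_{(e,t,\lambda)\in\mathcal T}\frac{\Delta_t(e)-\lambda}{\gamma_t-\lambda}\ \le\ n+r(q-n)\ \le\ rq . \tag{3}$$

**Proof :** Identify $w\in\mathbb R^E$ with the function $T\mapsto\sum_{e\in T}w_e$. If w vanishes on Q, then $f+\mu w$ is submodular and agrees with f on Q for every real μ. By (1), $f(\{e\})+\mu w_e\le\gamma_0$ for all e and μ, so w = 0. Thus the incidence vectors of Q span $\mathbb R^E$, and $q\ge n$.

Write $f=\sum_{i\in I}h_i$, where each $h_i$ is submodular with at most r drops. Let P be the set of pairs $(w,x)\in\mathbb R^E\times\mathbb R_+^I$ for which the submodular function

$$g=w+\sum_{i\in I}x_ih_i$$

agrees with f on Q. This polyhedron is defined by q equations and by $x\ge0$, and it contains $(0,\mathbf 1)$. It contains no line: the direction of a line would have x = 0, and hence w = 0 by the first paragraph.

Keeping the numbers $\gamma_t$ fixed, consider the affine function

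$$\ell(w,x)=\sum_{(e,t,\lambda)\in\mathcal T}\frac{\Delta^g_t(e)-\lambda}{\gamma_t-\lambda}.$$

Since Q is a certificate, each term is at most 1 on P. Therefore ℓ attains its maximum over P at a vertex.

At this vertex, consider the n columns of the equations that belong to w and the columns that belong to the positive $x_i$. They are linearly independent, since otherwise we could move in two opposite directions within P. So at most $q-n$ of the $x_i$ are positive, and the corresponding function g has at most $r(q-n)$ drops.

A term of ℓ is positive only if $\Delta^g_t(e)\in(\lambda,\gamma_t]$. By disjointness, different positive terms for the same element e use different values of $t\mapsto\Delta^g_t(e)$. The number of these values is one more than the number of drops of g involving e. Thus at most $n+r(q-n)$ terms are positive, and each is at most 1. This bounds the maximum of ℓ, and hence $\ell(0,\mathbf 1)$, which is the left side of (3). □

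**Theorem 1 :** *If f is submodular, with order at most r and spread at most W, then*

$$\mathrm{AG}(f)\ \le\ 12\,r\,L(W)\,C(f).$$

**Proof :** Put $L=L(W)$ and $q=C(f)$. Fix an element e. Let $\lambda_1>\dots>\lambda_m$, with $m=m_e$, be the distinct values of $\gamma_t$ at the steps where e is evaluated. Let $t_j$ be the last of these steps with gain $\lambda_j$. By (2),

$$\Delta_{t_j}(e)\ge\lambda_{j+1}\qquad(j<m).$$

Put $\eta_j=\lambda_j-\lambda_{j+1}$ and $u_j=\eta_j/\eta_{j+1}$. For $1\le j\le m-2$, the triple $(e,t_j,\lambda_{j+2})$ contributes to (3) at least

$$\frac{\eta_{j+1}}{\eta_j+\eta_{j+1}}=\frac1{1+u_j}.$$

The intervals $(\lambda_{j+2},\lambda_j]$ are disjoint for indices j of the same parity. We apply Lemma 3 once for each parity, to all elements together, and obtain

$$\sum_{e\in E}\ \sum_{j=1}^{m_e-2}\frac1{1+u_j}\ \le\ 2rq . \tag{4}$$

Any L consecutive terms of an inner sum add up to at least 1/2. This is clear if one of their $u_j$ is at most 1. Otherwise each term is at least $1/(2u_j)$. The product of these $u_j$ is a ratio of two nonzero differences of gains, so it is at most $W\le L^L$. The arithmetic-geometric mean inequality then gives $\sum 1/u_j\ge LW^{-1/L}\ge1$.

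Let $b_e=\lfloor\max(m_e-2,0)/L\rfloor$. By (4), $\sum_e b_e\le4rq$. Also $m_e\le Lb_e+L+1$. Using $n\le q$, we get

$$\sum_e m_e\ \le\ 4rLq+(L+1)n\ \le\ 6rLq .$$

Lemma 2 gives $\mathrm{AG}(f)\le2\sum_e m_e$, which completes the proof. □

Thus, for polynomially bounded integer data, (AG) is within a factor $O(\log n/\log\log n)$ of the best exact algorithm on every instance of Example 1. The same holds for Examples 2 and 3 when d is bounded.

**Remark :** The bound changes little if the competing algorithm has an easier task. If it need not report the gains, adding $S_1,\dots,S_k$ to its evaluations yields a certificate. If f is nondecreasing and the algorithm need only be correct on nondecreasing functions, add the n + 1 sets E and $E-e$. These force every submodular function agreeing with f on them to be nondecreasing.

## V - OPTIMALITY WITH FACTOR ONE

We now make no assumption on the order or the spread. The next theorem says that every possible run of (AG) is, on some function, the run of an optimal algorithm.

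**Theorem 2 :** *For every submodular function f there is a quadratic submodular function $\hat f$, with a unique greedy sequence, such that:*

*1) on $\hat f$, (AG) evaluates the same sets and selects the same elements as on f, in the same order;*

*2) every exact algorithm makes at least AG(f) evaluations on $\hat f$.*

**Proof :** We first remove the ties. Each evaluation in the run on f creates a label, and each label is picked in (b) at most once. Suppose that H labels are picked in all. Give the i-th picked label the new value $H+1-i$, and give the labels that are never picked the value −1.

Define entry (t, e) of a new table as the new value of the last label created for e at a step $\le t$. A label is replaced only after being picked, so this table is nonincreasing in t. Lemma 1 provides a function with this table.

By induction, (AG) has the same run on this function. Indeed, at each pass through (b), the label picked in the original run is positive and strictly larger than all the other current labels. At the end, all admissible elements have label −1. The strict inequalities also show that no re-evaluation is tied and that the greedy sequence is unique. We may therefore assume that f has these two properties.

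We attach one triple to each evaluation, say of e at step t′.

- If e is next evaluated at step t, take $(e,t',\gamma_t)$.
- If this is the last evaluation of e, take $(e,t',\Delta_{t'}(e)-1)$.

There are AG(f) triples. Each triple $(e,t',\lambda)$ satisfies $\lambda<\Delta_{t'}(e)\le\gamma_{t'}$, by (1), (2) and the absence of ties. The intervals belonging to one element are disjoint, because the gains are nonincreasing.

For M > 0, let $\psi(z)=1-\exp(-Mz)$. Let $\hat f$ be the quadratic function with table $\psi(\Delta_t(e))$. Since ψ is increasing and ψ(0) = 0, the run of (AG) is unchanged and the greedy sequence remains unique.

Apply Lemma 3 to $\hat f$, with r = 1 and the triples $(e,t',\psi(\lambda))$. This gives

$$C(\hat f)\ \ge\ \sum_{(e,t',\lambda)}\frac{1-\exp\big(-M(\Delta_{t'}(e)-\lambda)\big)}{1-\exp\big(-M(\gamma_{t'}-\lambda)\big)} .$$

Each term tends to 1 as $M\to\infty$. For large M the sum exceeds $\mathrm{AG}(f)-1$. Since $C(\hat f)$ is an integer, it is at least AG(f). □

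**Remark :** Minoux's theorem follows when τ(f) = 0. In this case the removal of ties can be skipped, and we still get $C(\hat f)\ge\mathrm{AG}(f)$. Modify ψ above $\gamma_0$ so that it becomes an increasing bijection of ℝ; this does not change $\hat f$.

Let Q be the family evaluated on f by an exact local algorithm returning σ. It consists of sets $S_t+e$ and contains $S_1,\dots,S_k$. If a submodular function g agrees with $\hat f$ on Q, then the quadratic function with table $\psi^{-1}(\Delta^g_t(e))$ agrees with f on Q. So σ is greedy for that function with gains $\gamma_t$, and hence greedy for g with gains $\psi(\gamma_t)$. Thus Q is a certificate for $\hat f$, and $|Q|\ge\mathrm{AG}(f)$.

Our next result keeps the numerical table, and applies to a wider class of algorithms. A randomized algorithm has *error at most ε* if, for every submodular function, it returns a greedy solution with probability at least $1-\varepsilon$. Only the set is required, without its order or gains.

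We shall use the following fact.

(∗) *If two submodular functions have no greedy solution in common, then the run of such an algorithm on the first one evaluates a set on which they differ with probability at least $1-2\varepsilon$.*

To see this, use the same random choices in both runs. If no such set is evaluated, the outputs coincide and one of them is wrong.

Put $X=E\setminus S_k$, and write each set as $A\cup Y$ with $A\subseteq S_k$ and $Y\subseteq X$. Let π(A) be the largest t such that $S_t\subseteq A$.

**Lemma 4 :** *Let φ be submodular on $S_k$. Let $\delta_0,\dots,\delta_k$ be set functions on X, with $\delta_1,\dots,\delta_k$ nondecreasing. For all sufficiently large K, the function*

$$F(A\cup Y)=\varphi(A)+\delta_0(Y)-\sum_{s=1}^k\delta_s(Y)\,[S_s\subseteq A]-K\binom{|Y|}2 \tag{5}$$

*is submodular.*

**Proof :** We check the three kinds of second differences.

- For two elements of $S_k$: φ and the functions $-[S_s\subseteq A]$ are submodular, and $\delta_s(Y)\ge0$ for $s\ge1$.
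- For one element of $S_k$ and one of X: only the sum contributes, and both factors of each product are nondecreasing.
- For two elements of X: the last term contributes −K, and the other contributions do not depend on K. □

**Theorem 3 :** *Let f be submodular with a unique greedy sequence, of length k. There is a submodular function $\hat f$ with the same table on which every algorithm with error at most $\varepsilon<1/2$ makes, in expectation, at least*

$$(1-2\varepsilon)\Big(\mathrm{AG}(f)-\tau(f)-\frac{k(k+1)}2\Big)$$

*evaluations.*

**Proof :** In (5), let φ be the restriction of f to $S_k$. For $x\in X$, put

$$\delta_0(\{x\})=\Delta_0(x),\qquad \delta_s(\{x\})=\Delta_{s-1}(x)-\Delta_s(x)\quad(s\ge1).$$

For $|Y|\ge2$, put $\delta_s(Y)=\Lambda$ for all s. Choose Λ, and then K, large enough for Lemma 4 to apply to this function $\hat f$ and to its finitely many variants below. We have $\hat f(A+x)=f(A)+\Delta_{\pi(A)}(x)$, so $\hat f$ has the same table as f.

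Consider an evaluation by (AG) of an element $x\in X$, at step t, which is not a tied re-evaluation. We alter the entries of x as follows.

- If t = 0, put $J=\{0\}$ and replace $\Delta_0(x)$ by $\gamma_0+1$.
- Otherwise, let t′ be the step of the previous evaluation of x. Put $J=\{t'+1,\dots,t\}$, and replace $\Delta_s(x)$ by $\Delta_{t'}(x)$ for $s\in J$.

The table is still nonincreasing. The same construction therefore gives a submodular function g, which differs from $\hat f$ only on the sets $A+x$ with $\pi(A)\in J$.

By the uniqueness assumption, a greedy sequence of g follows σ until it selects x. It does so no later than step t, since x is admissible for $S_t$ and $\Delta^g_t(x)>\gamma_t$. So every greedy solution of g contains x, whereas the only greedy solution of $\hat f$ is $S_k$. By (∗), the algorithm evaluates a set $A+x$ with $\pi(A)\in J$ with probability at least $1-2\varepsilon$.

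These families of sets are disjoint for different evaluations, so their contributions add. Finally, (AG) evaluates $e_s$ at most s times, so it spends at most $k(k+1)/2$ evaluations on elements outside X. □

When τ(f) = 0 and $k=o(\sqrt n)$, the bound is $(1-2\varepsilon-o(1))\,\mathrm{AG}(f)$, because $\mathrm{AG}(f)\ge n$.

**Remark :** A term of order $k^2$ is necessary in Theorem 3. Let all sets be feasible and k = n. Take the table with $\gamma_t=(2n+1)^{n-t}$ for $t<n$, and $\Delta_t(e)=2\gamma_{t+1}$ for $e\notin S_{t+1}$. Then (AG) makes $n(n+1)/2$ evaluations, none of them tied. Every submodular function f with this table satisfies

$$f(E-e_{t+1})\le f(S_t)+2n\gamma_{t+1}<f(S_{t+1})\le f(E).$$

A submodular function g agreeing with f on the sets $S_t$ and $E-e$ is therefore nondecreasing. It satisfies $g(S_t+e)\le g(E-e_{t+1})<g(S_{t+1})$ for $e\notin S_{t+1}$. Hence $C(f)\le2n$.

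## VI - THE RATIO OF THEOREM 1 IS BEST POSSIBLE

We now show that the loss in Theorem 1 is unavoidable for every algorithm. The idea is to hide groups of elements whose marginal values can be checked together.

**Theorem 4 :** *Let $r\ge1$ be an integer, let $W\ge10r^2$, and let all sets be feasible. There are arbitrarily large n with the following property. For every algorithm with error at most 1/3, there is a submodular function f on n elements, with a unique greedy sequence, order at most r and spread at most W, on which the algorithm makes in expectation at least*

$$\frac{r\,L(W)}{280}\;C(f)$$

*evaluations.*

**Proof :** Let p be the largest integer with $r(p+1)^p+1\le W$, and put $k=rp$. The assumption on W gives $p\ge1$ and $k\ge2$. By maximality,

$$(p+2)^{p+1}>(W-1)/r\ge\sqrt W .$$

Hence $(2p+2)^{2p+2}>W$, and $L(W)\le2p+2\le4p$. It suffices to obtain the ratio k/70.

Let $N\ge30k^5$ be a multiple of $k^2$. Take $E=\{e_1,\dots,e_k\}\cup X$ with $|X|=N$.

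**(a) The table.** Put $D_k=0$. For $v=k,k-p,\dots,p$, put

$$D_{v-j}=D_v+(p+1)^j\qquad(1\le j\le p).$$

Then $D_0=r(p+1)^p$, and $d_s=D_{s-1}-D_s\ge2$ for all s. Put $\gamma_0=D_0+1$, $\gamma_t=D_{t-1}-1$ for $0<t<k$, and $\gamma_k=0$. Thus

$$\gamma_0>D_0>\gamma_1>D_1>\dots>\gamma_{k-1}>D_{k-1}>\gamma_k=D_k=0 .$$

If v is a positive multiple of p and $t=v-j$ with $0<j<p$, then

$$D_v+p\,(D_t-D_v)=D_v+p(p+1)^j\le D_v+(p+1)^{j+1}-1=\gamma_t . \tag{6}$$

**(b) The functions.** A *configuration* $\mathcal G$ is a family of disjoint k-element subsets of X, called *groups*, each divided into p *classes* of r elements. Elements outside the groups are *free*. A set $Y\subseteq X$ is *small* if $|Y|\le1$ or Y lies in one group.

Let b(Y) be the number of classes met by Y plus the number of free elements of Y. Define

$$c(Y)=\begin{cases}b(Y)&\text{if } Y \text{ is small},\\ D_0+|Y|&\text{otherwise.}\end{cases}$$

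Subsets of small sets are small, and $|Y|-b(Y)$ is nonnegative and nondecreasing. Hence both $c-b$ and c are nondecreasing.

Let $f_{\mathcal G}$ be given by (5), with

$$\varphi(A)=\sum_{e_{t+1}\in A}\gamma_t,\qquad\delta_0(Y)=D_0|Y|,\qquad\delta_s=d_s\,c\quad(s\ge1).$$

Only finitely many functions and decompositions occur in this proof, and we use one K large enough for all of them.

The table of $f_{\mathcal G}$ has $\Delta_t(x)=D_t$ for $x\in X$, and $\Delta_t(e_{s+1})=\gamma_s$ for $s\ge t$. So $(e_1,\dots,e_k)$ is the unique greedy sequence. The gains are integers, so the spread is at most $\gamma_0\le W$.

To bound the order, write

$$c(Y)=(c-b)(Y)+\sum_B[Y\cap B\ne\emptyset],$$

where B ranges over the classes and the free singletons. Sharing K among the terms, we express $f_{\mathcal G}$ as a sum of functions of the form (5), each submodular by Lemma 4.

- For each s and B, one term has $\delta_s=d_s[Y\cap B\ne\emptyset]$, with φ and the other $\delta_i$ equal to zero. It has $|B|\le r$ drops.
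- The remaining term contains φ, $\delta_0$ and the functions $d_s(c-b)$. It has no drop, since φ is additive and $c-b$ vanishes on singletons.

Thus the order is at most r.

**(c) A short certificate.** Call $\mathcal G$ *full* if it has exactly $u=N/k$ free elements. For a full configuration, take the following sets:

- $S_s$ and $\{e_s\}$, for $1\le s\le k$;
- $S_k+x$, for all $x\in X$;
- $S_t+x$, for free x and $0\le t<k$;
- $S_v\cup B$, for each class B and $v=0,p,\dots,k$;
- $S_t\cup G$, for each group G and $0\le t\le k$.

Their number is at most $2k+N+N+2N+2N\le7N$.

Let g be submodular and agree with $f_{\mathcal G}$ on these sets. Its gains along σ are the $\gamma_t$. Condition (1) holds for the free elements, and it holds for the $e_s$ because $\Delta^g_t(e_{s+1})\le g(\{e_{s+1}\})=\gamma_s\le\gamma_t$ for $s\ge t$.

For $x\in Y\subseteq X$ and $t\le v$, submodularity applied to $S_t\cup Y$ and $S_v+x$ gives

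$$\Delta^g_t(x)\le\Delta^g_v(x)+\big(g(S_t\cup Y)-g(S_t)\big)-\big(g(S_v\cup Y)-g(S_v)\big).$$

If $S_t\cup Y$ and $S_v\cup Y$ are both in our list, this reads

$$\Delta^g_t(x)\le\Delta^g_v(x)+c(Y)(D_t-D_v). \tag{7}$$

Let x belong to the class B and the group G. Apply (7) with Y = B, between a multiple v of p and the last step k. Since c(B) = 1 and $\Delta^g_k(x)=0$, we get $\Delta^g_v(x)\le D_v\le\gamma_v$.

If t is not a multiple of p, apply (7) with Y = G and with v the next multiple of p. Since c(G) = p, inequality (6) gives $\Delta^g_t(x)\le\gamma_t$. Hence $C(f_{\mathcal G})\le7N$.

**(d) The cost of an arbitrary algorithm.** Choose a full configuration $\mathcal G$ uniformly at random. Let Z be the number of evaluations made on $f_{\mathcal G}$, and write $\mathbb E Z=zNk$.

Say that $A\cup Y$ *hits* a group G if $Y\subseteq G$ and $|Y|\ge2$. Let $\mathcal G-G$ be the configuration in which the elements of G are made free. The functions $f_{\mathcal G}$ and $f_{\mathcal G-G}$ differ only on sets that hit G.

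Let β be the probability that the run on $f_{\mathcal G}$ hits a uniformly chosen group G of $\mathcal G$. Up to its first hit, this run coincides with the run on $f_{\mathcal G-G}$. Given $\mathcal G-G$ and the random choices of the algorithm, G is a uniform k-element subset of the $u+k$ free elements. A fixed set therefore hits G with probability at most $(k/u)^2=k^4/N^2$. A union bound over the first Nk evaluations and Markov's inequality give

$$\beta\ \le\ \Pr(Z>Nk)+\frac{k^5}N\ \le\ z+\frac1{30}. \tag{8}$$

Now fix $\mathcal G$, a group G, an element $x\in G$ and a step $t<k$. Starting from $f_{\mathcal G-G}$, raise the single table entry $\Delta_t(x)$ to $\gamma_t+1$, by changing only $\delta_t(\{x\})$ and $\delta_{t+1}(\{x\})$.

- For $t\ge1$, these values become 0 and $d_t+d_{t+1}$.
- For t = 0, they become $D_0+2$ and $d_1+2$.

All the new values lie between 0 and $D_0+2$. Since x is free in $\mathcal G-G$, every set Y properly containing $\{x\}$ has $\delta_s(Y)\ge D_0+2$ for $s\ge1$. So Lemma 4 still applies, and the resulting function g is submodular.

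Every greedy solution of g contains x. Moreover, g differs from $f_{\mathcal G}$ only on sets that hit G and on the sets $A+x$ with π(A) = t. By (∗), the run on $f_{\mathcal G}$ evaluates a set of one of these two kinds with probability at least 1/3.

The families $\{A+x:\pi(A)=t\}$ are disjoint. Summing over the $(N-u)k$ pairs (x, t) and averaging over $\mathcal G$, we obtain

$$zNk\ \ge\ (N-u)\,k\,\Big(\frac13-\beta\Big).$$

If $z<1/10$, then (8) gives $1/3-\beta>1/5$. As $N-u\ge N/2$, the last inequality would then give $z>1/10$, a contradiction. Hence $z\ge1/10$.

For some full configuration, the expected number of evaluations is therefore at least $Nk/10\ge(k/70)\,C(f_{\mathcal G})$. □

We draw three consequences.

(a) Consider the functions of order at most r and spread at most W, where $W\ge10r^2$. The best possible ratio to C(f) on this class is $\Theta(r\log W/\log\log W)$, and (AG) attains it without knowing r or W.

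(b) Some restriction on f is needed. Parts (a)–(d) of the proof work with p = 1 and any $r=k\ge2$. They show that every algorithm is off by a factor k/70 on some submodular function with a greedy sequence of length k. On the other hand, $\mathrm{AG}(f)\le(k+1)n\le(k+1)\,C(f)$ always holds.

(c) For (AG) itself, the factor L(W) is already lost on quadratic functions. Take r = 1 and the function given by Lemma 1 for the table of part (a) of the proof. Inequality (7) holds with $|Y|$ in place of c(Y), so the same certificate of size at most 7N applies. Yet (AG) evaluates every element of X at every step.

The functions used in Theorem 4 are neither quadratic nor monotone. We leave open whether another algorithm has a better ratio than (AG) on such narrower classes.
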